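# Converge or Diverge? The Stability Threshold of Off-policy Direct Advantage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Direct Advantage Estimation (DAE) evaluates a policy from multi-step off-policy trajectories without importance sampling. Its known guarantee concerns an objective with no target network, but in practice it is trained with one. We ask whether the resulting iteration converges when every function is a table, the transition probabilities are known, and data is unlimited. It need not. Let $\chi^2$ bound the chi-square divergence between the target and behavior policies at each state. Convergence holds for all MDPs and all backup lengths exactly when $\gamma^2(1+\chi^2)\le 1$. This is also the worst-case condition for discounted importance weights to have bounded second moments. Divergence is possible at every discount factor and every backup length of at least two, and there are small deterministic MDPs in which no choice of learning rates prevents it. Finally, we modify the objective so that the iteration converges for every behavior policy that covers the target policy.

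## 1 Introduction

Suppose that a coach reviews two recordings of a game. In both, a player makes the same move in the same position. One recording stops right after the move, and the other runs for thirty more. The coach guesses who is ahead in the last frame of each and gives the move a single grade. If the guesses are right, one grade fits both recordings. If they are wrong, the grade is a compromise, and the misfit gets blamed on other moves or on the starting positions. The revised opinions of these positions then serve as the guesses in the next review. Do the reviews ever settle?

Off-policy DAE (Pan & Schölkopf, 2024) is in the coach's situation. It explains the return of a trajectory segment by a starting value, the effects of the agent's actions (skill), and the effects of the transitions (luck). Pan and Schölkopf prove that the true functions are the unique exact explanation when one value function is used at both ends of the segment. Their agent instead evaluates the end with a target network. They report that this works better and leave the trade-off open. To our knowledge, convergence with a target has been proved only on-policy.

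Our starting point is that the effect of an action on a wrong bootstrapped return depends on how soon the segment ends, while DAE stores one number per transition. Off-policy, the resulting misfit can carry value errors forward in time and enlarge them by a factor $1/\gamma$ per step.

We show the following:

- Tabular Off-policy DAE has an exact stability threshold, $\gamma^2(1+\chi^2)=1$ (Theorem 1).
- With hard target updates, shortening the backup moves the critical $\chi^2$ by at most a constant factor, down to two steps (Theorem 2).
- At the discount factor and backup lengths used in practice, the fixed-length loss can diverge in a small MDP under all learning rates (Theorem 3).
- Consulting the target at every step of the segment restores convergence (Proposition 1).

## 2 Background

We consider a finite MDP with discount factor $\gamma\in(0,1)$ and non-terminal states $\mathcal S$. There may also be an absorbing terminal state, where rewards and all learned functions are zero. The target policy $\pi$ and the behavior policy $\mu$ are fixed and Markov, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$. We discard transitions that are impossible under $\mu$. Write $P_\pi,P_\mu$ for the transition matrices on $\mathcal S$ and $T^\pi U=r_\pi+\gamma P_\pi U$ for the Bellman operator. The mismatch between the policies is

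$$\chi^2=\max_s\chi_s^2,\qquad \chi_s^2=\sum_a\frac{\pi(a|s)^2}{\mu(a|s)}-1 .$$

**Data.** A segment starts at $s_0\sim d$ and follows $\mu$ for $N$ transitions. We assume that

$$d>0\quad\text{and}\quad d^\top P_\mu\le d^\top\ \text{ entrywise}. \tag{1}$$

This describes a replay buffer filled by $\mu$. In a continuing task, $d$ is a stationary distribution. In an episodic task, $d$ is proportional to the expected visit counts, for an initial distribution proportional to $d^\top-d^\top P_\mu$.

The length $N$ is independent of the trajectory and has one of two laws. The *fixed-length loss* has $N\equiv n$. The *suffix loss* has $N$ uniform on $\{1,\dots,n\}$. It models the practice of summing the loss over all suffixes of a stored segment, with segment boundaries placed at a random offset. We call $n$ the backup length.

**Off-policy DAE.** Call $f(s,a,s')$ *centered* if $\mathbb E_\pi[f\mid s]=0$ for every $s$, and write $f_t=f(s_t,a_t,s_{t+1})$. The skill and luck estimates of Pan & Schölkopf (2024) enter their loss only through $f=\hat A+\gamma\hat B$. Pairs $(\hat A,\hat B)$ satisfying their two constraints correspond one-to-one to centered functions. Their return decomposition reads

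$$\sum_{t<N}\gamma^t r_t+\gamma^N V^\pi(s_N)=V^\pi(s_0)+\sum_{t<N}\gamma^t f^\pi_t, \tag{2}$$

where $f^\pi=A^\pi+\gamma B^\pi=r(s,a)+\gamma V^\pi(s')-V^\pi(s)$.

**Bootstrapping targets.** Given a target $U$, the method minimizes

$$\mathcal L_U(V,f)=\mathbb E_\mu\Big[\Big(\sum_{t<N}\gamma^t(r_t-f_t)+\gamma^NU(s_N)-V(s_0)\Big)^2\Big] \tag{3}$$

over all $V\in\mathbb R^{\mathcal S}$ and all centered $f$. It then moves the target toward the minimizing $V$:

$$U\leftarrow(1-\alpha)U+\alpha V,\qquad \alpha\in(0,1]. \tag{4}$$

The case $\alpha=1$ is a hard update, and $\alpha<1$ is a moving average.

## 3 The Stability Threshold

We first remove the rewards. Put $u=U-V^\pi$ and $v=V-V^\pi$, and rename $f-f^\pi$ as $f$. By Equation 2, the loss is $\mathbb E_\mu[(Z-Y)^2]$, where

$$Z=v(s_0)+\sum_{t<N}\gamma^tf_t,\qquad Y=\gamma^Nu(s_N). \tag{5}$$

The map $(v,f)\mapsto Z$ is injective. Indeed, suppose that $Z=0$ almost surely. Averaging under $\pi$ given $s_0$ yields $v=0$. Fixing the first transition and averaging over a continuation by $\pi$ then yields $f=0$.

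The minimizer is therefore unique, and $v=Ku$ for a matrix $K$ that does not depend on the rewards. If the spectral radius $\rho(K)$ is below one, Equation 4 converges to $V^\pi$ for every $\alpha$. If $K$ has a real eigenvalue above one, it diverges from almost every initialization for every $\alpha$.

### 3.1 The On-policy Case

If $\mu=\pi$, the terms $f_t$ have conditional mean zero and do not affect $v$. Hence $K=\mathbb E[(\gamma P_\pi)^N]$ is a contraction, as Pan et al. (2022) showed for fixed length. For $n=1$, we get $K=\gamma P_\pi$ under any $\mu$, because $Y$ can be fitted exactly.

One might expect an exact fit for longer backups too. With $N\equiv n$, however, the exact decomposition of the bootstrapped return assigns the effect

$$r(s,a)+\gamma\,(T^\pi)^{k-1}U(s')-(T^\pi)^kU(s)$$

to a transition taken $k$ steps before the end. In general this depends on $k$. A single table $f$ is thus a function approximator for $n$ different tables.

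### 3.2 The Off-policy Case

Off-policy, the error in this approximation leaks into $v$. Let $\|u\|_d^2=\sum_sd(s)|u(s)|^2$, and define the mean position within a segment by

$$\bar t=\frac{\sum_t t\,\gamma^{2t}\Pr(N>t)}{\sum_t\gamma^{2t}\Pr(N>t)} .$$

For both losses, $1/\bar t\to(1-\gamma^2)/\gamma^2$ as $n\to\infty$.

**Theorem 1 (Stability threshold).** *The following hold for both losses.*

*(a) In every MDP,*
$$\|K\|_d^2\le\frac{\mathbb E[\gamma^{2N}]}{\mathbb E[(1+\chi^2)^{-N}]}.$$
*If $\gamma^2(1+\chi^2)\le1$, then $\rho(K)<1$.*

*(b) For every $\gamma\in(0,1)$, $n\ge2$ and $c>1/\bar t$, there is a deterministic episodic MDP with at most two actions per state, together with $\pi,\mu,d$, such that $\chi^2\le c$ and $K$ has a real eigenvalue above one.*

*Consequently, for any $\alpha$, Equation 4 converges on all instances with $\chi^2\le c$ and for all backup lengths if and only if $\gamma^2(1+c)\le1$.*

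The proof is in Appendix A. For a sense of scale, take $\gamma=0.99$. A behavior policy that departs from a deterministic target policy with probability at most 1.99% in each state is always safe. With $n=32$, departing from the target policy with probability at most 7% can make the fixed-length loss diverge, and 10% suffices for the suffix loss.

The mechanism behind (b) is as follows. Let $s'$ follow $s$, and consider segments from both states that end with the same off-policy action, so that they share its entry of $f$. Fitting both pushes $v(s)$ and $\gamma v(s')$ together. If $s$ is visited often enough relative to $s'$, it is mostly $v(s')$ that moves, toward $v(s)/\gamma$. We build two paths with common endpoints. An error travels down the longer path, gaining $1/\gamma$ per step. Ordinary bootstrapping returns it along the shorter path at a cost of $\gamma$ per step, so the round trip amplifies it.

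**Repairing the objective.** The dependence on the position disappears if the target is consulted in the same way at every step. For $\lambda\in[0,1]$, define

$$\delta(s,a,s')=r(s,a)+\gamma\lambda V(s')+\gamma(1-\lambda)U(s')-V(s).$$

**Proposition 1.** *The objective $\mathbb E_\mu[(\sum_{t<N}\gamma^t(\delta_t-f_t))^2]$ has a unique minimizer over $V$ and centered $f$, with*
$$V=(I-\gamma\lambda P_\pi)^{-1}\big(r_\pi+\gamma(1-\lambda)P_\pi U\big).$$
*For every $\mu$, the map $U\mapsto V$ is a sup-norm contraction with modulus $\gamma(1-\lambda)/(1-\gamma\lambda)$ and fixed point $V^\pi$.*

*Proof.* The displayed $V$ is the only one for which $\bar\delta=\mathbb E_\pi[\delta\mid s]$ vanishes. With this $V$, the choice $f=\delta$ gives zero loss. Conversely, suppose the loss is zero. Averaging under $\pi$ given $s_0$ and $N=n$ gives $\sum_{t<n}(\gamma P_\pi)^t\bar\delta=0$, so $\bar\delta=0$. Then $\delta-f$ is centered, and it vanishes by injectivity. The contraction and its fixed point follow from the formula. ∎

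This map is the TD($\lambda$) operator of $\pi$, obtained with no extra parameters and no knowledge of $\mu$. The choice $\lambda=1$ is the target-free objective of Pan & Schölkopf (2024).

## 4 Relationship to other methods

### 4.1 Importance Sampling

The discounted weight $\gamma^k\prod_{t<k}\pi(a_t|s_t)/\mu(a_t|s_t)$ has worst-case second moment $(\gamma^2(1+\chi^2))^k$. This is bounded in $k$ exactly in the stable region of Theorem 1. Off-policy DAE never computes these weights, yet with a target network it has the same worst-case boundary. Beyond that boundary, importance sampling still has the correct expected update, whereas the population DAE update can be unstable.

### 4.2 Additive Corrections

The uncorrected method sets $f\equiv0$ in Equation 3. It always converges, but to $V^\mu$. The method $Q^\pi(\lambda)$ of Harutyunyan et al. (2016) subtracts advantages computed from the previous estimate. They prove convergence when $\lambda\max_s\|\pi(\cdot|s)-\mu(\cdot|s)\|_1<(1-\gamma)/\gamma$.

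Refitting the correction, as DAE does, can give a wider guarantee. If $\mu$ is uniform on two actions, then $\chi_s^2$ is the squared $\ell_1$ distance. At $\gamma=0.99$, Theorem 1 then permits a distance of 0.14, compared with 0.01 in the guarantee for $Q^\pi(1)$.

## 5 Small Counterexamples

The MDPs of Theorem 1(b) contain long chains of rarely visited states, and $1/\bar t$ is far above the threshold when $n$ is small. Two further results address these points for the fixed-length loss. All our counterexamples are deterministic, so $\hat B\equiv0$ and errors in a learned transition model play no role.

**Short backups.** The critical mismatch has the same order for every $n\ge2$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\gamma\in(0,1)$ and $N\equiv n\ge2$, some deterministic instance has*
$$\chi^2\le C\,\frac{1-\gamma^2}{\gamma^2}\qquad\text{and}\qquad\rho(K)>1.$$
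*If $n(1-\gamma)$ is below an absolute constant, the instance can be chosen with at most $12n$ states and a stationary distribution satisfying $d\ge1/(2|\mathcal S|)$.*

Appendix B gives the proof. Hard updates thus tolerate any mismatch at $n=1$, but only a mismatch of order $(1-\gamma^2)/\gamma^2$ at $n=2$.

**Arbitrary learning rates.** In practice, Equation 3 is not minimized exactly. Let $\vartheta$ collect $V$ and linear coordinates of the centered function $f$, and consider

$$\vartheta\leftarrow\vartheta-\Gamma\,\nabla_\vartheta\mathcal L_U(\vartheta),\qquad U\leftarrow(1-\alpha)U+\alpha V, \tag{6}$$

with a fixed positive definite matrix $\Gamma$. The expected iterates of stochastic gradient descent on independent minibatches obey this recursion.

Take two rings, with states $(\sigma,j)\in\{-1,1\}\times\mathbb Z_n$. The action `rotate` leads to $(\sigma,j+1)$. The action `reset` leads to $(\sigma,0)$ if $j=0$ and to $(-\sigma,0)$ otherwise. The target policy always resets, and $\mu$ resets with probability $\epsilon$. Let $d$ be the stationary distribution, which by symmetry tends to the uniform distribution as $\epsilon\to0$.

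**Theorem 3.** *Let $N\equiv n\ge3$ and $\gamma^n\ge1/2$. For all sufficiently small $\epsilon>0$, the two-ring MDP has $\det(I-K)<0$. Equations 4 and 6 then diverge from almost every initialization, for every $\Gamma$ and $\alpha$.*

Appendix C gives the proof. At $\gamma=0.99$, the theorem covers $3\le n\le68$, including the lengths 8, 16 and 32 used by Pan & Schölkopf (2024). Its smallest instance has six states.

## 6 Related Work

**Direct Advantage Estimation.** Pan et al. (2022, Theorem 2) show that on-policy DAE performs a multi-step Bellman update, and that its fitted advantage averages over positions in the segment. That averaging is the source of the instability studied here. Pan & Schölkopf (2026a) analyze the variance of the on-policy iteration. Pan & Schölkopf (2026b) extend the off-policy uniqueness theorem to partially observable problems. There too, the guarantee is for the target-free objective and the agent uses a target network.

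**Divergence.** The classical counterexamples use features shared between states (Baird, 1995; Tsitsiklis & Van Roy, 1997). Tabular instability is known for other methods, including $Q^\pi(\lambda)$ (see Munos et al., 2016) and average-reward differential TD (Antrobius & Zhang, 2026). Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016) remain stable by cutting traces.

**Techniques.** Theorem 1(a) combines a standard change of measure with a projection argument like those of Tsitsiklis & Van Roy (1997) and Asadi et al. (2023). Baird (1995) observed that residual minimization propagates values in both directions of time. Reading least-squares equations as a random walk is classical (Doyle & Snell, 1984). Proposition 1 combines the TD($\lambda$) operator (Sutton, 1988; Bertsekas & Ioffe, 1996) with a pathwise squared residual, as used in DAE and by Nachum et al. (2017).

## 7 Discussion

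A target network changes what can be guaranteed about Off-policy DAE. Without one, coverage is enough to identify $V^\pi$. With one, convergence in all MDPs and at all backup lengths requires $\gamma^2(1+\chi^2)\le1$, unless the objective is changed.

These are worst-case results for fixed policies and population losses. We ran no experiments and do not claim that published agents diverge. The counterexamples depend on $n$, and their growth rates can be small. Theorems 2 and 3 are proved only for the fixed-length loss. For a fixed $n$, we have not determined the exact critical mismatch. For slowly averaged targets, we know only that it lies between $(1-\gamma^2)/\gamma^2$ and $1/\bar t$.

## A Proof of Theorem 1

### A.1 Convergence

Allow $u$ to be complex, and let $(v,f)$ be the minimizer. Then $Z$ is an orthogonal projection of $Y$, so Equation 1 gives

$$\mathbb E_\mu|Z|^2\le\mathbb E_\mu|Y|^2\le\mathbb E[\gamma^{2N}]\,\|u\|_d^2 .$$

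Since $f$ is centered, $v(s)=\mathbb E_\pi[Z\mid s_0=s,N=k]$. The likelihood ratio of $k$ steps has second moment at most $(1+\chi^2)^k$. By Cauchy–Schwarz,

$$\mathbb E_\mu\big[|Z|^2\mid s_0=s,N=k\big]\ge(1+\chi^2)^{-k}|v(s)|^2 .$$

Averaging over $s$ and $k$ proves the norm bound.

Now suppose that $\gamma^2(1+\chi^2)\le1$ and $Ku=\lambda u$, with $u\neq0$ and $|\lambda|\ge1$. The two displays force $\mathbb E_\mu|Z|^2=\mathbb E_\mu|Y|^2$, hence $Z=Y$ almost surely. Averaging under $\pi$ given $s_0$ and $N=n$ yields $\lambda u=\gamma^nP_\pi^nu$. This is impossible because $\|\gamma^nP_\pi^n\|_\infty<1$. ∎

### A.2 Divergence

The minimizer is characterized by the normal equations, which say that $Z-Y$ is orthogonal to the derivative of $Z$ in each parameter. We construct $(v,f)$ with $v\ne0$ that satisfies them for $u=zv$, where $z=1-1/L$ and $L$ is a large integer. Then $Kv=v/z$. Scaling $d$ does not affect $K$, so we leave it unnormalized. Constants below do not depend on $L$.

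**Step 1: Parameters.** Let $w_t=\Pr(N>t)$ and $g(\theta)=\sum_{t<n}w_t\theta^t$. The function $m(\theta)=\theta g'(\theta)/g(\theta)$ is the mean of the law proportional to $w_t\theta^t$. It is strictly increasing because $n\ge2$, and $m(\gamma^2)=\bar t$. For $0<\theta<\gamma^2$, put

$$q(\theta)=\frac{m(\theta)}{1+m(\theta)},\qquad \beta(\theta)=\frac{\gamma^2q(\theta)}{\theta}=\frac{\gamma^2g'(\theta)}{g(\theta)+\theta g'(\theta)} .$$

Then $q<\beta\le\gamma^2$, where the second inequality follows from $w_{t+1}\le w_t$. Also, $1/q-1\to1/\bar t$ as $\theta\to\gamma^2$.

As a nonzero rational function that vanishes at infinity, $\beta$ is not constant on any interval. Two values of $\theta$ near $\gamma^2$ therefore give pairs $(q_1,\beta_1)$ and $(q_2,\beta_2)$ with

$$1/q_i-1<c,\qquad q_i<\beta_i,\qquad \beta_1<\beta_2<1 .$$

Keeping $q_1,q_2$ fixed, increase $\beta_1$ and decrease $\beta_2$ slightly. These inequalities persist, and in addition

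$$m\Big(\frac{\gamma^2q_1}{\beta_1}\Big)<\frac{q_1}{1-q_1},\qquad m\Big(\frac{\gamma^2q_2}{\beta_2}\Big)>\frac{q_2}{1-q_2}. \tag{7}$$

Set $L_1=L$ and $L_2=\lceil L\log\beta_1/\log\beta_2\rceil$. Then $\beta_1^{L_1}$ and $\beta_2^{L_2}$ are within a constant factor of each other, and $L_2-L_1$ grows linearly in $L$.

**Step 2: An auxiliary MDP.** Branch $i\in\{1,2\}$ has states $(i,j)$ for $-2n\le j\le L_i$. The last states of the two branches are one common state $o$.

The action `go` increases $j$ by one, and terminates at $o$. States with $j\ge0$ also have an action `quit`, which terminates. The target policy always goes. Where quitting is possible, $\mu$ goes with probability $q_i$, using $q_1$ at $o$. Set

$$d(i,j)=\beta_i^{\max(j,0)}\quad(j<L_i),\qquad d(o)=\beta_1^{L_1}+\beta_2^{L_2}.$$

Equation 1 holds, $\chi^2<c$, and adjacent states have weights within a constant factor.

Let $\ell(s)$ be the number of steps from $s$ to $o$. Centering forces $f=0$ on `go`. Write

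$$v(s)=\gamma^{\ell(s)}h(s),\qquad f(x,\texttt{quit})=-\gamma^{\ell(x)}\phi(x).$$

A segment from $s$ that quits at $x$ has residual $Z-Y=\gamma^{\ell(s)}(h(s)-\phi(x))$. A segment that does not quit has residual $\gamma^{\ell(s)}(h(s)-zh(s_N))$, with $h=0$ at the terminal state. The normal equation for $\phi(x)$ is thus

$$\phi(x)=\sum_s\omega(s|x)h(s),\qquad \omega(s|x)\propto d(s)\gamma^{2\ell(s)}\Pr(\text{a segment from }s\text{ quits at }x),$$

where $\omega(\cdot|x)$ is a probability distribution. We take this as the definition of $\phi$.

Define a killed random walk with kernel $W_z$ as follows. From $s$, sample a segment. If it quits at $x$, move to a state drawn from $\omega(\cdot|x)$. Otherwise, move to $s_N$ with probability $z$ and die with probability $1-z$. The walk also dies if it moves to the terminal state. Then

$$\mathbb E_\mu[Z-Y\mid s_0=s]=\gamma^{\ell(s)}(h-W_zh)(s).$$

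Let $y_2'=(2,1-n)$, and let $h(s)$ be the probability that the walk from $s$ ever visits $y_2'$. We have $h(y_2')=1$ and $h=W_zh$ elsewhere. All normal equations therefore hold except the one for $v(y_2')$. There, the mean residual is

$$J=\gamma^{\ell(y_2')}\big(1-W_zh(y_2')\big)\in(0,\gamma^{L_2}].$$

It is positive because the walk can die in its first step.

**Step 3: The walk crosses both branches.** We claim that $h(1,-2n)\ge c_0$ for a constant $c_0>0$ and all large $L$.

First consider the kernel $W_1$. In the interior $n\le j<L_i-n$ of branch $i$, the increments of $j$ are independent, identically distributed and bounded by $n$. A segment there contains $q_ig(q_i)$ `go` actions on average and quits with probability $(1-q_i)g(q_i)$. After a quit, the walk moves back $t$ steps with probability proportional to $w_t(\gamma^2q_i/\beta_i)^t$. The mean increment is therefore

$$g(q_i)\big[q_i-(1-q_i)\,m(\gamma^2q_i/\beta_i)\big].$$

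By Equation 7, this is positive on branch 1 and negative on branch 2.

A walk with bounded steps and nonzero drift has positive probability of never falling behind its starting point. Together with the law of large numbers, this shows that each interior is crossed in the direction of its drift, in $O(L)$ steps, with probability bounded below.

Each of the following moves also has probability bounded below. Here we use that $\omega(\cdot|x)$ is supported on at most $2n$ states, with comparable weights.

- The walk can advance $n$ steps on branch 1. Three such moves lead from $(1,-2n)$ to $(1,n)$.
- It can move in either direction between adjacent states with $j\ge0$, through a quit at the later state. This leads from the end of the first interior, through $o$, into the second interior. It also leads from the exit of the second interior to $(2,0)$.
- It can move from $(2,0)$ to $y_2'$, since $w_{n-1}>0$.

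Only $O(n)$ such moves are needed. Thus the walk with kernel $W_1$ reaches $y_2'$ in $O(L)$ steps with probability bounded below. Since $W_z\ge zW_1$ entrywise and $z^{O(L)}$ is bounded below, the claim follows.

**Step 4: Choosing where to join the branches.** Let $p=\Pr(N=1)$ and $\tilde z=1-p+pz$. Both length laws satisfy $p\,\mathbb E[N]\le3/4$. Hence, for large $L$,

$$z\,\mathbb E[\tilde z^{-N}]=1-\frac{1-p\,\mathbb E[N]}{L}+O(L^{-2})\le1-\frac1{5L}.$$

Put $h_k=h(1,-2n+k)$, and let $\eta$ be the maximum of $0$ and the numbers $\tilde zh_{k+1}-h_k$ for $0\le k<n$. By induction, $\tilde z^kh_k\le h_0+k\eta$ for $k\le n$. Therefore

$$h_0=z\,\mathbb E[h_N]\le\Big(1-\frac1{5L}\Big)(h_0+n\eta),$$

and so $\eta\ge c_0/(5nL)$.

Let $y_1,y_1'$ be consecutive states of branch 1 that attain $\eta$, and let $y_2=(2,-n)$. Define

$$\Delta_i=\gamma\tilde z\,v(y_i')-v(y_i)=\gamma^{\ell(y_i)}\big(\tilde zh(y_i')-h(y_i)\big).$$

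Then

$$\Delta_1\ge\frac{c_0\gamma^{L+2n}}{5nL},\qquad |\Delta_2|+J\le2\gamma^{L_2}=o(\Delta_1). \tag{8}$$

Segments from $y_1$, $y_1'$, $y_2$ or earlier states end before they can quit. They therefore do not enter the equations for $\phi$.

**Step 5: The final MDP.** Delete the states before $y_1$ and $y_2$. Merge $y_1,y_2$ into a state $y$, and merge $y_1',y_2'$ into its successor $y'$. At $y'$, both policies choose uniformly between two actions, with action $i$ continuing along branch $i$. Set $d(y')=2$ and $d(y)=2\nu$, where $\nu\in(0,1]$ is chosen below. Equation 1 and the bound $\chi^2<c$ still hold.

There is one new parameter, $e=f(y',1)=-f(y',2)$. Keep $v$ and $f$ unchanged at all states after $y'$, so that their normal equations remain true. Define $v(y')$ and $e$ by

$$v(y')+e=v(y_1')-J,\qquad v(y')-e=v(y_2').$$

Segments from $y'$ now have mean residual $-J$ after action 1 and $J$ after action 2. The equation for $v(y')$ holds, and these segments contribute $-2J$ to the equation for $e$. Choose $v(y)$ to satisfy its own equation, noting that no segment bootstraps from $y$.

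Only the equation for $e$ remains. A segment from $y$ involves $e$ when $N\ge2$, with coefficient $\pm\gamma$. The auxiliary equation for $v(y_i)$ gives

$$T_i:=\mathbb E_\mu\big[Y\,\mathbf 1\{N\ge2\}\mid s_0=y_i\big]=v(y_i)-p\gamma z\,v(y_i').$$

The term $v(y)$ cancels between the two actions. Hence the segments from $y$ contribute

$$\nu\gamma\big[2\gamma(1-p)e-T_1+T_2\big]=\nu\gamma\big[\Delta_1-\Delta_2-\gamma(1-p)J\big].$$

The last equation is therefore satisfied by

$$\nu=\frac{2J}{\gamma\,[\Delta_1-\Delta_2-\gamma(1-p)J]},$$

which lies in $(0,1]$ for large $L$ by Equation 8. Finally, $v\neq0$ because $h(2,0)>0$. Thus $K$ has the eigenvalue $L/(L-1)$.

The last assertion of the theorem follows from (a), (b) and $1/\bar t\to(1-\gamma^2)/\gamma^2$. ∎

## B Proof of Theorem 2

Put $\eta=n(1-\gamma)$. All implied constants in this section are absolute. For $N\equiv n$, summing the series and applying the AM–GM inequality gives

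$$\frac{1-\gamma^2}{\gamma^2}\,\bar t=1-\frac{n}{\sum_{k<n}\gamma^{-2k}}\ge1-\gamma^{n-1}\ge1-e^{-\eta/2}.$$

Theorem 1(b) thus covers $\eta\ge\eta_0$, for any fixed $\eta_0>0$. It remains to treat small $\eta$.

**A ring with rare jumps.** Let $\mathcal S=\mathbb Z_m$ with $n\le m\le12n$, let $Pu(s)=u(s+1)$, and let $T$ be a stochastic matrix. The target policy moves from $s$ to $s+1$. With probability $\epsilon$, the behavior policy instead draws $y\sim T(s+1,\cdot)$ and plays an action $\texttt{jump}_y$ that leads to $y$. Then $P_\mu=P-\epsilon P(I-T)$ and $\chi^2=\epsilon/(1-\epsilon)$.

Assume $\delta:=n\epsilon\le1/24$. The stationary distribution satisfies $d(s+1)\ge(1-\epsilon)d(s)$, so $d\ge(1-\epsilon)^m/m\ge1/(2m)$.

Let $\Phi=\frac1n\sum_{k<n}P^k$. We claim that, for small $\delta+\eta$ and in the sup operator norm,

$$K=P^n(I+\delta\Lambda)+O(\delta^2+\eta),\qquad \Lambda=\Phi^\top(I-T)\Phi-\frac1n\sum_{k<n}P^{-k}(I-T)P^k. \tag{9}$$

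Write $\phi(x,y)=f(x,\texttt{jump}_y)$. By stationarity, the normal equations are

$$\mathbb E_\mu[Z-Y\mid s_0]=0,\qquad \sum_{t<n}\gamma^t\,\mathbb E_\mu[Z-Y\mid s_t=x,\ a_t=\texttt{jump}_y]=0 .$$

Under the second conditioning, the expected number of later jumps is at most $\delta$. The expected number of earlier jumps is

$$\frac{\epsilon}{d(x)}\sum_{k<t}(d^\top PTP_\mu^k)(x)\le2m\epsilon(1+\delta)=O(\delta).$$

The inequality holds because two visits to $x$ fewer than $n$ steps apart must be separated by a jump.

Let $M=\|u\|_\infty+\|v\|_\infty+\|\phi\|_\infty$. Dropping the other jumps and the discounting from the normal equations gives

$$v=P^nu+O((\delta+\eta)M),\qquad \phi(x,y)=\Phi u(y)-\Phi^\top v(x)+O((\delta+\eta)M).$$

It follows that $M=O(\|u\|_\infty)$. Using $\Phi^\top P^n=P\Phi$, the average $\bar\phi(x)=\sum_yT(x+1,y)\phi(x,y)$ satisfies

$$\bar\phi=-P(I-T)\Phi u+O((\delta+\eta)\|u\|_\infty).$$

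The first normal equation is exactly $v=\gamma^nP_\mu^nu-\epsilon\sum_{t<n}\gamma^tP_\mu^t\bar\phi$. Substituting $\bar\phi$ and expanding $P_\mu^n$ to first order proves Equation 9.

We take $\epsilon=C_1(1-\gamma)$, so that $\chi^2\le2C_1(1-\gamma)$ and $\delta=C_1\eta$. Choosing $C_1$ large and then $\eta_0$ small makes the relative error $O(\delta+\eta/\delta)$ as small as we wish.

**The case $n\ge3$.** Take $m=2n$. Let $T$ send each state to the nearer of $0$ and $n$, splitting ties evenly. By symmetry, $K$ preserves the space $\mathcal O=\{u:u(s+n)=-u(s)\}$. On this space, $P^n=-I$ and $Tu=u(0)\psi$, where $\psi(s)=\operatorname{sign}\cos(\pi s/n)$.

The functions $e^{i\pi ks/n}$, with $k$ odd modulo $2n$, form an orthonormal basis of $\mathcal O$ under the uniform distribution. Let $\psi_k=\psi_{-k}\in\mathbb R$ be the coefficients of $\psi$. Let $\varphi_k$ be the eigenvalues of $\Phi$, and put $F_k=|\varphi_k|^2=(n\sin(\pi k/2n))^{-2}$. The average in Equation 9 keeps only the diagonal of $I-T$ in this basis. Hence

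$$-\Lambda_{kl}=D_k\mathbf 1\{k=l\}+\bar\varphi_k\psi_k\varphi_l,\qquad D_k=1-\psi_k-F_k. \tag{10}$$

Parseval's identity gives $\sum F_k=1$ and $\sum\psi_k^2\le1$. Direct summation gives $\psi_1=1/(n\sin(\pi/2n))$ for odd $n$ and $\psi_1=\cot(\pi/2n)/n$ for even $n$. Consequently,

$$0.603\le\psi_1\le2^{-1/2},\qquad 0.405\le F_1\le\tfrac12,\qquad -0.21\le D_1=D_{-1}\le-0.008 .$$

The remaining $F_k$ sum to at most $0.19$, and the remaining $|\psi_k|$ are at most $0.53$. So $D_k\ge0.28$ for $k\ne\pm1$, and $\prod_kD_k>0$. Moreover,

$$1+\sum_k\frac{F_k\psi_k}{D_k}\le1-\frac{2(0.405)(0.603)}{0.21}+\frac{(0.19)(0.53)}{0.28}<-0.9 .$$

The rank-one determinant formula now gives $\det(-\Lambda)<0$ on $\mathcal O$, and the Sherman–Morrison formula gives $\|\Lambda^{-1}\|_2=O(1)$. By Equation 10 and Cauchy–Schwarz, $\|(I+\Lambda)u\|_\infty\le3\|u\|_2$. Therefore

$$\|u\|_\infty\le\|\Lambda u\|_\infty+3\|u\|_2=O(\|\Lambda u\|_\infty).$$

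With our choice of constants, Equation 9 becomes $I+K=-\delta\Lambda(I+E)$ on $\mathcal O$, with $\|E\|_\infty<1$. Thus $\det(I+K)<0$ on $\mathcal O$, and $K$ has a real eigenvalue below $-1$.

**The case $n=2$.** Take $m=24$. Let $T$ send even $s$ to $s+2$ and odd $s$ to $s+9$. With $\zeta=e^{i\pi/12}$, the functions $e_\pm(s)=(\pm\zeta)^s$ span an eigenspace of $P^2$. The matrix $K$ preserves this space because the instance is invariant under shifts by two. Here

$$\Lambda=-\tfrac14(I-P^{-1})(I-T)(I-P),\qquad Te_\pm=\tfrac12(\zeta^2+\zeta^9)e_++\tfrac12(\zeta^2-\zeta^9)e_- .$$

On this space, $-\Lambda$ has trace and determinant

$$1-\tfrac12\zeta^2+\tfrac12\zeta^9\cos\tfrac{\pi}{12}\approx0.22548+0.09151i,\qquad \tfrac14(1-\zeta^2)\sin^2\tfrac{\pi}{12}\approx0.002244-0.008373i .$$

The discriminant has a square root with real part above $0.240$. So $\Lambda$ has an eigenvalue with real part above $0.007$. By Equation 9 and continuity of the eigenvalues of a $2\times2$ matrix, $K$ has an eigenvalue $\zeta^2(1+\delta\lambda)$ with $\operatorname{Re}\lambda>0$. Its modulus exceeds one. ∎

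## C Proof of Theorem 3

Let $\kappa=\log(1/\gamma)$, and define

$$S=\sum_{j=1}^{n-1}\frac{\sinh((n-j)\kappa)}{\sinh(n\kappa)}P_\mu^{j-1},\qquad M=I-(P_\pi-P_\mu)S .$$

**Lemma 1.** *Suppose that $N\equiv n$, $d$ is stationary, and $\chi_s^2>0$ for every $s$. Then $\det(I-K)$ and $\det M$ have the same sign.*

*Proof.* Put $h=u(s)-\gamma u(s')+f(s,a,s')$. It ranges over all functions with $\mathbb E_\pi[h\mid s]=b(s)$, where $b=(I-\gamma P_\pi)u$. Telescoping gives

$$Z-Y=(v-u)(s_0)+\sum_{t<n}\gamma^th_t .$$

Write $h=x(s)+\xi$ with $\mathbb E_\mu[\xi\mid s]=0$. The optimal $v$ satisfies $u-v=\sum_{t<n}(\gamma P_\mu)^tx$, and the remaining loss is $\mathbb E\operatorname{Var}_\mu(\sum_t\gamma^th_t\mid s_0)$.

Let $w=\sum_{t<n}\gamma^{2t}$. The $\xi_t$ are martingale differences, and

$$\sum_{t<n-j}\gamma^{2t+j}=w\,\frac{\sinh((n-j)\kappa)}{\sinh(n\kappa)} .$$

By stationarity, the loss is therefore $w\,\mathbb E_\mu[\xi^2+2\xi\,(Sx)(s')]$ plus a quadratic form in $x$. Set $\zeta=\xi+(Sx)(s')-(P_\mu Sx)(s)$. Completing the square turns the loss into

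$$w\,\mathbb E_\mu[\zeta^2]+x^\top Rx$$

for a symmetric matrix $R$. The constraints become $\mathbb E_\mu[\zeta\mid s]=0$ and $\mathbb E_\pi[\zeta\mid s]=(b-Mx)(s)$.

By Cauchy–Schwarz, the least possible value of $\mathbb E_\mu[\zeta^2\mid s]$ is $(b-Mx)(s)^2/\chi_s^2$, attained by a multiple of $\pi/\mu-1$. So $x$ minimizes

$$(b-Mx)^\top D(b-Mx)+x^\top Rx,\qquad D=\operatorname{diag}\big(w\,d(s)/\chi_s^2\big).$$

The minimizer is unique, so $R+M^\top DM$ is positive definite. Solving for $x$ gives

$$I-K=(I-\gamma^nP_\mu^n)(I-\gamma P_\mu)^{-1}\,(R+M^\top DM)^{-1}\,M^\top D\,(I-\gamma P_\pi).$$

Every factor other than $M^\top$ has positive determinant. ∎

**The two rings.** The matrix $M$ is continuous in $\epsilon$, so it suffices to show that $\det M<0$ at $\epsilon=0$. There, $P_\mu$ is the rotation $P$, with $P^n=I$, and $M=(I+PS)-P_\pi S$.

Let $c_k=\cosh((n/2+k)\kappa)$ and $Q=I-2\cosh(\kappa)P+P^2$. The matrix $Q=(I-\gamma P)(I-P/\gamma)$ is invertible. The three-term recurrence for $\sinh(j\kappa)$, together with $P^n=I$, gives

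$$c_0\,Q(I+PS)=c_0I-c_1P,\qquad c_0\,QS=c_{-1}I-c_0P .$$

Since $c_1>c_0$, the matrix $I+PS$ is invertible. Its determinant is positive because it has two identical blocks. Thus $\det M$ has the sign of $\det(I-P_\pi F)$, where

$$F=S(I+PS)^{-1}=(c_{-1}I-c_0P)(c_0I-c_1P)^{-1}.$$

Put $\theta=c_0/c_1<1$. Strict log-convexity of $\cosh$ gives $c_{-1}/c_0>\theta$. Expanding in powers of $P^{-1}$ then yields

$$F=\theta I-\beta\sum_{j=1}^np_jP^{-j},$$

where $\beta>0$ and the $p_j\propto\theta^j$ are probabilities. In particular, $p_n\le1/n$.

The range of $P_\pi$ is spanned by the constant function and the function $y$ with $y(\sigma,0)=\sigma$ and $y(\sigma,j)=-\sigma$ for $j\ne0$. Both are eigenvectors of $P_\pi F$. The first has eigenvalue

$$\lambda_1=\theta-\beta=\frac{c_0-c_{-1}}{c_1-c_0}=\frac{\sinh((n-1)\kappa/2)}{\sinh((n+1)\kappa/2)}\le\frac{n-1}{n+1}.$$

The second has eigenvalue $\lambda_2=\theta+\beta(1-2p_n)$.

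The bound on $\lambda_1$ gives $\beta\ge\frac2{n+1}-(1-\theta)$. Since $\tanh t\le t$ for $t\ge 0$, we also have $1-\theta\le\log(c_1/c_0)\le(n+1)\kappa^2/2$. Using $n\ge3$ and $n\kappa\le\log2$,

$$n(\lambda_2-1)\ge\frac{2(n-2)}{n+1}-2(n-1)(1-\theta)\ge\frac12-(\log2)^2>0 .$$

Therefore $\det(I-P_\pi F)=(1-\lambda_1)(1-\lambda_2)<0$. By Lemma 1, $\det(I-K)<0$ for small $\epsilon>0$, so $K$ has a real eigenvalue above one.

**Gradient steps.** In error coordinates, write $\nabla_\vartheta\mathcal L=H\vartheta-Gu$ and $v=E\vartheta$. The matrix $H$ is positive definite, and $K=EH^{-1}G$. Let $\mathcal M$ be the linear map that Equation 6 applies to $(\vartheta,u)$. A block row operation and a Schur complement give

$$\det(I-\mathcal M)=\det\begin{pmatrix}\Gamma H&-\Gamma G\\-\alpha E&\alpha I\end{pmatrix}=\alpha^{|\mathcal S|}\det(\Gamma H)\det(I-K)<0 .$$

Hence $\mathcal M$ also has a real eigenvalue above one. ∎
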